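# Multivariate sensitivity analysis: when the first-order and total-effect covariance matrices determine all interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a model with $d$ independent inputs and $N$ outputs, multivariate sensitivity analysis usually estimates $2d+1$ matrices: the output covariance and the first-order and total-effect covariance matrices. We give conditions under which they determine all $2^d-d-1$ interaction covariance matrices, among all square-integrable models. Write the interactions as $r$ scalar terms, each multiplied by a loading vector in $\mathbb R^N$. First, identification holds if the loadings attached to any two inputs are linearly independent. Second, for independent Gaussian loadings and well-separated interactions of comparable orders, a spectral condition gives exact and stable identification with high probability, even when each input enters far more terms than there are outputs. Third, for Gaussian loadings and $r$ random interactions of order $k$, where $2\le k\le d^{1-\gamma}$ and $d\log^3d\le r\le d^{1/\gamma}$, the necessary and sufficient number of outputs is $r/d+\sqrt{(rk/d)\log d}$, up to constants depending on $\gamma$.

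*Keywords:* Dual certificates, Identifiability, Interactions, Multivariate sensitivity analysis, Total-effect covariance matrices.

## 1. Introduction

Many computer models return a curve or a field. Multivariate sensitivity analysis ([1; 2; 3; 4]) attaches a covariance matrix to each subset of their inputs. There are exponentially many subsets, so one usually estimates only the first-order and total effects of each input, as in the scalar case ([5]). These effects show how much an input interacts. To learn with which inputs it interacts, one estimates further indices, for pairs ([6; 7]) or for larger groups ([8]).

Lamboni [1] constructed unbiased estimators of the whole first-order and total-effect covariance matrices, and argued that their off-diagonal entries should be used. The generalized sensitivity indices (GSIs) of [1] then summarize each matrix by a norm. This leaves open how much the matrices themselves reveal about the interactions. With one output they reveal little: $X_1X_2+X_3X_4$ and $X_1X_3+X_2X_4$ have the same first-order and total indices for i.i.d. inputs.

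In this paper, we show that with enough outputs these matrices can determine every interaction matrix. No restriction is placed on the competing models.

- Theorem 1 is deterministic and covers interactions of any orders. It requires the loadings attached to any two inputs to be linearly independent.
- Theorem 2, the main result, removes this requirement for Gaussian loadings and well-separated interactions of comparable orders, under a spectral condition. It also gives a stability bound.
- Theorems 3 and 4 give necessary conditions. For Gaussian loadings and random interactions, in the range stated in the abstract, they locate the threshold up to constants.

For instance, in this random setting, $N=d$ outputs identify a constant times $d^2$ interaction terms of any order $k\le d^{1-\gamma}$.

The question is one of uniqueness for a three-way decomposition. Algebraic uniqueness theorems ([9; 10]) compare decompositions with no more terms than the given one, whereas a competing model may have any number of terms. The closest results known to us are the convex certificates for $n\times n\times n$ tensors with random components. Up to logarithmic factors, they reach $n^{17/16}$ terms ([11]) and $n^{3/2}$ terms ([12]). They concern a different convex set. For our set, the certificate reaches the order of the parameter count, and the interacting subsets need not be random. Definition 1 below is also a version of the uniqueness of a joint quantum measurement, studied in [13].

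The use of dual certificates follows [14], and splitting the randomness to build one goes back to [15]. The moment comparison in Lemma 1 adapts ideas from [16; 17]. The new step is to split the *outputs* into blocks, so that each linear system to be solved is independent of the noise in its right-hand side.

Section 2 defines identification, and Section 3 gives sufficient conditions. Section 4 determines the number of outputs required. Section 5 provides an estimator, Section 6 treats two examples, and Section 7 concludes.

### Notation and preliminary

We write $[d]=\{1,\dots,d\}$, $\mathbf 1_u\in\mathbb R^d$ for the indicator of $u\subseteq[d]$, and $u\triangle v$ for the symmetric difference. The inputs $X_1,\dots,X_d$ are independent with atomless laws (assumption A1). The model $\mathbf f(\mathbf X)\in\mathbb R^N$ is square integrable (assumption A2). Both assumptions hold throughout.

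The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For a list of matrices, $\|\cdot\|_F^2$ is the sum of the squared Frobenius norms. We use $\preceq$ for the Loewner order and $\circ$ for the entrywise product. We put $\operatorname{sym}M=(M+M^T)/2$ and $\operatorname{skew}M=(M-M^T)/2$.

## 2. Multivariate Hoeffding decomposition and identification

Let $\mathbf f=\sum_u\mathbf f_u(\mathbf X_u)$ be the Hoeffding decomposition. For $|u|\ge2$, the *interaction matrix* $D_u$ is the covariance of $\mathbf f_u$. Let $\Sigma$, $\Sigma_j$ and $\Sigma_j^{tot}$ be the output, first-order and total-effect covariance matrices. Subtracting the main effects gives

$$T_0:=\Sigma-\sum_{j=1}^d\Sigma_j=\sum_{|u|\ge2}D_u,\qquad T_j:=\Sigma_j^{tot}-\Sigma_j=\sum_{|u|\ge2,\ u\ni j}D_u. \tag{2.1}$$

**Definition 1.** A family $(D'_u)_{|u|\ge2}$ of positive semi-definite matrices is *compatible* with $\mathbf f$ if it has the same sums $T_0,\dots,T_d$. The model is *identified* if $(D_u)$ is the only compatible family.

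**Proposition 1.** *The compatible families are exactly the interaction matrices of the models that have the same $\Sigma$, $\Sigma_j$ and $\Sigma_j^{tot}$, $j\in[d]$, as $\mathbf f$.*

**Proof.** See Appendix A. □

For an identified model, these $2d+1$ matrices therefore determine the first-order and total-effect matrices of every group of inputs.

By diagonalizing each $D_u$, every model can be written as

$$\mathbf f(\mathbf X)=\mathbf f_\emptyset+\sum_{j=1}^d\mathbf f_j(X_j)+\sum_{l=1}^r a_l\,\phi_l(\mathbf X_{v_l}),\qquad D_u=\sum_{l:\,v_l=u}a_la_l^T. \tag{2.2}$$

Here $|v_l|\ge2$, the $\phi_l$ are orthonormal scalar pure interactions, and the $a_l\in\mathbb R^N$ are the *loadings*. Let $\mathcal V$ be the set of distinct subsets $v_l$. Let $r_v$ be the number of terms with $v_l=v$, and $r_{\max}=\max_vr_v$. The terms involving $X_j$ form the set $I_j=\{l:j\in v_l\}$.

**Remark 1.** Identification is invariant under invertible linear maps of the outputs. It also depends only on the ranges of the $D_u$. Indeed, if $D'$ is compatible with $D$, and $\tilde D$ has the same ranges as $D$, then $\tilde D+t(D'-D)$ is compatible with $\tilde D$ for small $t>0$.

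## 3. Identification of the interaction covariance matrices

### 3.1. Linearly independent loadings

**Theorem 1.** *If the loadings $(a_l)_{l\in I_i\cup I_j}$ are linearly independent for all $i,j\in[d]$, then the model is identified.*

**Proof.** See Appendix B. □

For loadings in general position, $N\ge\max_{i,j}|I_i\cup I_j|$ outputs are thus enough, however large $d$ and $r$ are.

**Remark 2.** This number cannot be lowered in general. Suppose that $\{1,2\}$ and $\{3,4\}$ both occur and carry $N+1$ terms in total. For loadings in general position, their ranges share a vector $x\ne0$. A small multiple of $xx^T$ can then be moved from these two subsets to $\{1,3\}$ and $\{2,4\}$.

### 3.2. Gaussian loadings

The proof of Theorem 1 intersects the ranges of the $T_j$. It gives nothing when these matrices have full rank. To treat that case, we make two assumptions.

**A3.** The loadings are $a_l=\sigma_l\Gamma g_l$, where the $g_l$ are independent standard Gaussian vectors. The amplitudes $\sigma_l\ne0$ and the invertible matrix $\Gamma$ are arbitrary.

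**A4.** There are an integer $k$, a number $\varepsilon\in(0,1]$ and an orthogonal projection $P$ of $\mathbb R^d$ such that

i) $\varepsilon k\le|v|\le k$ for all $v\in\mathcal V$;

ii) $|v\triangle w|\ge\varepsilon k$ for distinct $v,w\in\mathcal V$;

iii) the entries of $P\mathbf 1_v$ are at most $\varepsilon/5$ in absolute value, for all $v\in\mathcal V$.

Under A4, define

$$\Lambda=\Big\|(I-P)\Big(\sum_{l=1}^r\mathbf 1_{v_l}\mathbf 1_{v_l}^T\Big)(I-P)\Big\|. \tag{3.1}$$

The middle matrix counts the terms shared by two inputs, and $P$ serves to remove its leading directions. The choice $P=0$ always satisfies iii). So does the projection on the constant vectors when $k\le\varepsilon d/5$.

**Theorem 2.** *Assume A3 and A4. There are constants $C,c>0$, depending only on $\varepsilon$, such that, if*

$$N\ge C\Big(\frac\Lambda k+k\,r_{\max}+k\log(rd)\Big), \tag{3.2}$$

*then the following holds with probability at least $1-e^{-cN/k}$, simultaneously for all amplitudes and all $\Gamma$:*

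*i) the model is identified;*

*ii) every positive semi-definite family $(D'_u)$, with sums $T'_0,\dots,T'_d$, satisfies*

$$\sum_u\|D'_u-D_u\|_1\le C\kappa^2k\sqrt r\,\sum_{j=0}^d\|T'_j-T_j\|_1,\qquad\kappa=\|\Gamma\|\,\|\Gamma^{-1}\|. \tag{3.3}$$

**Proof.** See Appendices C and D. □

Suppose that each input enters about $\Delta$ terms and that $\Lambda$ is of order $\Delta$. When the first term of (3.2) dominates, Theorem 2 needs a number of outputs of order $\Delta/k$, against $\Delta$ for Theorem 1.

## 4. Number of outputs required

**Theorem 3.** *Assume A3.*

*i) If $\sum_{v\in\mathcal V}\min(r_v,N)>N(d+1)$, then the model is almost surely not identified.*

*ii) Suppose that all the $v_l$ have the same size $k\ge3$, and that some input enters $\Delta\le r/2$ terms. There is an absolute constant $c>0$ such that, if*

$$N\le c\min\Big(\Delta,\sqrt{\Delta\log(r/\Delta)}\Big),$$

*then the probability of identification tends to $0$ as $\Delta\to\infty$.*

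**Proof.** See Appendix E. □

For random interactions, the sufficient and necessary conditions match.

**Theorem 4.** *Fix $\gamma\in(0,1)$, and let $d\to\infty$ with $2\le k\le d^{1-\gamma}$ and $d\log^3d\le r\le d^{1/\gamma}$. Assume A3, and let $v_1,\dots,v_r$ be independent uniform subsets of size $k$, independent of the $g_l$. Put*

$$N^*=\frac rd+\sqrt{\frac{rk\log d}{d}}. \tag{4.1}$$

*There are constants $C,c>0$, depending only on $\gamma$, such that the probability of identification tends to $1$ if $N\ge CN^*$, and to $0$ if $N\le cN^*$.*

**Proof.** See Appendix F. □

When $r\ge dk\log d$, the threshold is of order $r/d$, whatever the order $k$ in this range.

## 5. Estimator of the interaction covariance matrices and algorithm

**Algorithm 1.**

i) Compute the estimators $\widehat\Sigma_j$ and $\widehat\Sigma_j^{tot}$ of [1, Eqs. (4.29) and (4.32)], with degree $(2,2)$ and sample size $m\ge2$. This takes $2m(d+1)$ model runs. Let $\widehat\Sigma$ be the sample covariance of the outputs on one base sample.

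ii) Form $\widehat T_0,\dots,\widehat T_d$ as in (2.1).

iii) Return a positive semi-definite family $(\widehat D_u)$ whose sums $T'_j$ minimize $\sum_{j=0}^d\|T'_j-\widehat T_j\|_1$.

The model that is run need only be close to one covered by Theorem 2.

**Corollary 1.** *Let $\mathbf f$ satisfy (3.3), and put $K=C\kappa^2k\sqrt r$. Apply Algorithm 1 to any model $\mathbf f^*$ with $\mu_4=\mathbb E\|\mathbf f^*-\mathbf f^*_\emptyset\|^4<\infty$, whose matrices are $D_u^*$ and $T_j^*$. Then, for an absolute constant $C'$,*

$$\mathbb E\sum_u\|\widehat D_u-D^*_u\|_1\le2K\Big(C'd\sqrt{\frac{N\mu_4}{m}}+\sum_{j=0}^d\|T_j^*-T_j\|_1\Big). \tag{5.1}$$

**Proof.** See Appendix G. □

**Remark 3.** Step iii) is a semi-definite program with one block per subset. If the orders in $\mathbf f^*$ are known to be at most $k$, it can be restricted to at most $d^k$ blocks. We claim no polynomial running time when $k$ grows.

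## 6. Analytical tests

### 6.1. Two outputs and four inputs

For centered inputs of unit variance, let $\mathbf f=(X_1X_2+X_3X_4,\ X_1X_2-X_3X_4)^T$. Then

$$\Sigma_1^{tot}=\Sigma_2^{tot}=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\Sigma_3^{tot}=\Sigma_4^{tot}=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

The four inputs have the same Sobol' indices on each output, and the same GSIs of all three types in [1]. Yet the two loadings are independent, so Theorem 1 identifies the model.

### 6.2. Balanced interactions of high order

Let the $v_l$ have size $k$, with each pair of inputs in exactly one term (a Steiner system). Each input enters $\Delta=(d-1)/(k-1)$ terms, and $r=d\Delta/k$. Suppose that $d$ is large and $k^3\log d\le d$.

Then A4 holds with $\varepsilon=1$ and the projection on the constants, and $\Lambda=\Delta-1$. Under A3, Theorems 2 and 3 i) place the threshold at order $d/k^2$. Theorem 1 would require order $d/k$.

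## 7. Conclusion

The first-order and total-effect covariance matrices determine the whole covariance decomposition under a linear independence condition. For Gaussian loadings and separated interactions, they do so well beyond that condition. For random interactions in the range of Theorem 4, the number of outputs required is known up to constants.

Some questions remain open. Theorem 2 does not cover non-Gaussian loadings, and its constants deteriorate as the interacting subsets get closer. Its stability bound also deteriorates for nearly collinear outputs. Finally, we do not know whether high-order interactions can be recovered from these matrices in polynomial time up to the threshold (4.1).

## Appendix A. Proof of Proposition 1

One inclusion is (2.1). Conversely, let $(D'_u)$ be compatible. By A1, each $X_j$ admits centered orthonormal functions $\psi_{j1},\dots,\psi_{jN}$. The model

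$$\mathbf f_\emptyset+\sum_j\mathbf f_j+\sum_{|u|\ge2}(D'_u)^{1/2}\Big(\prod_{j\in u}\psi_{ji}(X_j)\Big)_{i\le N}$$

has the main effects of $\mathbf f$ and the interaction matrices $D'_u$. □

## Appendix B. Proof of Theorem 1

Let $(D'_u)$ be compatible, and put $A=(a_1,\dots,a_r)$ and $I_u=\{l:u\subseteq v_l\}$.

For $j\in u$ we have $D'_u\preceq T_j$. A vector in the range of $D'_u$ therefore has an expansion on $(a_l)_{l\in I_j}$ for each $j\in u$. Any two of these expansions coincide by the independence assumption, so they are supported on $I_u$. Hence $D'_u=AM_uA^T$, with $M_u\succeq0$ supported on $I_u\times I_u$.

Independence on $I_j$ now gives

$$\sum_{u\ni j}M_u=\operatorname{diag}(\mathbf 1_{I_j}),\qquad\text{and so}\qquad\sum_u|u|M_u=\operatorname{diag}(|v_l|)_{l\le r}. \tag{B.1}$$

For $l,l'\in I_u$, put

$$K_u(l,l')=1-\frac{|u|}{\min(|v_l|,|v_{l'}|)}=\min\Big(1-\frac{|u|}{|v_l|},\ 1-\frac{|u|}{|v_{l'}|}\Big).$$

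The kernel $\min(s,t)$ is positive semi-definite on $[0,\infty)$, so $K_u\circ M_u\succeq0$. By (B.1), $\sum_uK_u\circ M_u=\sum_uM_u-I$. The equation for $T_0$ therefore reads $\sum_uA(K_u\circ M_u)A^T=0$.

Each summand vanishes, and independence on $I_u$ gives $K_u\circ M_u=0$. Its diagonal shows that $M_u$ is supported on $\{l:v_l=u\}$. These supports are disjoint, so (B.1) makes $M_u$ the identity there. Thus $D'_u=D_u$. □

## Appendix C. Two lemmas on Gaussian loadings

We use three standard facts ([18]).

**(S1)** An $n\times\nu$ matrix, $\nu\le n$, with independent $\mathcal N(0,1/n)$ entries has all its singular values within $(\sqrt\nu+t)/\sqrt n$ of $1$, with probability at least $1-2e^{-t^2/2}$.

**(S2)** For a standard Gaussian vector $\xi$ and a fixed matrix $Q$, we have $|\xi^TQ\xi-\operatorname{Tr}Q|\le C(\|Q\|_F\sqrt t+\|Q\|t)$ with probability at least $1-2e^{-t}$.

**(S3)** The unit sphere of $\mathbb R^n$ has a net of at most $9^n$ points on which $\max|x^TMx|\ge\|M\|/2$ for every symmetric $M$.

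**Lemma 1.** *Let $M_1,\dots,M_r$ be matrices with $b$ rows, such that $\|M_l\|\le1$ and $\|\sum_lM_lM_l^T\|\le\nu$ for an integer $\nu\ge1$. Let the $g_l$ be independent $\mathcal N(0,I_n/n)$ vectors, and let $H$ have the blocks*

$$H_{ll'}=\big(\langle g_l,g_{l'}\rangle-\mathbb 1_{l=l'}\big)M_l^TM_{l'}.$$

*If $0<\eta\le1$ and $n\ge C\nu/\eta^2$, then $\mathbb P(\|H\|>\eta)\le b\,e^{-c\eta^2n}$. The constants are absolute.*

**Proof.** Put $U_l=M_lM_l^T$. For even $s$, with $l_{s+1}=l_1$,

$$\operatorname{Tr}H^s=\sum_{l_1,\dots,l_s}\ \prod_{t=1}^s\big(\langle g_{l_t},g_{l_{t+1}}\rangle-\mathbb 1_{l_t=l_{t+1}}\big)\operatorname{Tr}(U_{l_1}\cdots U_{l_s}).$$

By Wick's formula, the expectation of the product is a sum over the pairings of the $2s$ Gaussian vectors with no pair inside one factor. Each pairing contributes a power of $n$, times the indicator that $t\mapsto l_t$ is constant on the classes of some partition $\pi$ of $[s]$. Hence

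$$\mathbb E\operatorname{Tr}H^s=\sum_\pi c_\pi\operatorname{Tr}U_\pi.$$

Here $c_\pi\ge0$ depends only on $n,s,\pi$, and $U_\pi$ is the sum of $U_{l_1}\cdots U_{l_s}$ over the sequences constant on the classes of $\pi$.

We claim that $\|U_\pi\|\le\nu^{|\pi|}$. Apply the factors from right to left, storing the index of each unfinished class in its own copy of $\mathbb R^r$.

- A singleton class acts by $\sum_lU_l$, of norm at most $\nu$.
- The first element of a larger class acts by $x\mapsto\sum_lU_lx\otimes e_l$, of norm at most $\sqrt\nu$.
- Its intermediate elements act by $x\otimes e_l\mapsto U_lx\otimes e_l$, of norm at most $1$.
- Its last element acts by $x\otimes e_l\mapsto U_lx$, of norm at most $\sqrt\nu$.

The composition is $U_\pi$, which proves the claim.

For $\nu$ scalars $M_l=1$, we have $U_\pi=\nu^{|\pi|}$ exactly. So, with $G$ the matrix in (S1) and $\nu\le s\le n$,

$$\mathbb E\operatorname{Tr}H^s\le b\,\mathbb E\operatorname{Tr}(G^TG-I)^s\le b\,\nu\,\big(C\sqrt{s/n}\big)^s.$$

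Apply Markov's inequality with $s$ a small multiple of $\eta^2n$, using $\nu\le2^s$. □

From now until the end of Appendix D, A4 holds and $C,c$ depend only on $\varepsilon$. Put $\lambda=\Lambda/k$ and $y_v=(I-P)\mathbf 1_v$. Since $\|y_v\|^2=\langle y_v,\mathbf 1_v\rangle$,

$$\tfrac45|v|\le\|y_v\|^2\le|v|. \tag{C.1}$$

In particular, $\lambda\ge c\,r_{\max}$.

Given vectors $a_l\in\mathbb R^n$, let $A_v$ be the $n\times r_v$ matrix of those with $v_l=v$. For lists $B=(B_v)$ of the same shape, define

$$\Phi(B)=\sum_{v\in\mathcal V}\mathbf 1_v\otimes\operatorname{sym}(B_vA_v^T),\qquad\mathcal K=\{(A_vK_v)_v:\ K_v^T=-K_v\}.$$

For symmetric matrices $R=(R_1,\dots,R_d)$, write $R(u)=\sum_{j\in u}R_j$.

**Lemma 2.** *Let the $a_l$ be i.i.d. centered Gaussian vectors in $\mathbb R^n$, whose covariance has its eigenvalues in $[1/(4n),4/n]$. If $n\ge C(\lambda+\log(rd))$, then, with probability at least $1-e^{-cn}$,*

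$$\|\Phi(B)\|_F\ge c\sqrt k\ \operatorname{dist}(B,\mathcal K)\quad\text{for all }B. \tag{C.2}$$

*On this event there is a linear map $\mathcal R$, depending only on the $a_l$ and of Frobenius operator norm at most $C/\sqrt k$, with the following property. If every $A_v^TE_v$ is symmetric, then $R=\mathcal R(E)$ satisfies $R(v)A_v=E_v$ for all $v\in\mathcal V$.*

**Proof.** We have $\mathcal K\subseteq\ker\Phi$ and $\Phi^*R=(R(v)A_v)_v$. The lists $E$ with all $A_v^TE_v$ symmetric form $\mathcal K^\perp$. Given (C.2), we may therefore take for $\mathcal R$ the pseudo-inverse of $\Phi^*$.

*Reductions.* Put $z_v=y_v/\|y_v\|$. By (C.1), and because $I-P$ is a contraction, it suffices to prove

$$\operatorname{dist}(B,\mathcal K)\le C\|\Psi\|_F,\qquad\Psi=\sum_vz_v\otimes(A_vB_v^T+B_vA_v^T).$$

This inequality survives a well-conditioned change of coordinates. We may thus split the coordinates into two halves, writing $a_l=(a'_l,a''_l)$, where the halves are independent and isotropic, each with expected squared norm $1$. Let $A'$ and $A''$ have the columns $a'_l$ and $a''_l$.

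Let $\rho_{ll'}=\langle z_{v_l},z_{v_{l'}}\rangle$, so that $\|\rho\|\le C\lambda$. Let $J_{ll'}=\mathbb 1_{v_l=v_{l'}}$ and $\bar\rho=\rho-J$. For $j\in v\setminus w$, A4 and (C.1) give $|z_{vj}|\ge0.8/\sqrt k$ and $|z_{wj}|\le0.23/\sqrt k$. Hence $\|z_v\pm z_w\|^2\ge\varepsilon/4$ for $v\neq w$, and

$$|\bar\rho_{ll'}|\le\beta:=1-\varepsilon/8.$$

*Three applications of Lemma 1.* Fix $\eta\le1/2$ with $1-\eta-\sqrt{\beta^2+3\eta}\ge\varepsilon/16$. The events below hold together with the stated probability.

First, take $M_l=z_{v_l}$. This gives

$$\|\rho\circ A'^TA'-I\|\le\eta,\qquad\|\rho\circ A''^TA''-I\|\le\eta. \tag{C.3}$$

Second, let $Y_l$ be the matrix with rows $\bar\rho_{l'l}\,a_{l'}'^T$, $l'\le r$. Since $\sum_{l'}\bar\rho_{l'l}^2\le C\lambda$, Lemma 1 with these scalars gives $\|Y_l\|^2\le\beta^2+\eta$ for all $l$.

Third, $\sum_lY_lY_l^T=\bar\rho^{\,2}\circ A'^TA'$, where the matrix square satisfies $\bar\rho^{\,2}\preceq2\rho^2+2J^2\preceq C\lambda(\rho+J)$. The matrix $J\circ A'^TA'$ is the block-diagonal part of $\rho\circ A'^TA'$. So (C.3) and the Schur product theorem give $\|\sum_lY_lY_l^T\|\le C\lambda$. Conditionally on $A'$, apply Lemma 1 to $Y_l/\sqrt2$ and $a''_l$. We obtain

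$$\Big\|\sum_lY_lb'_l\otimes a''_l\Big\|^2\le(\beta^2+3\eta)\sum_l\|b'_l\|^2$$

for all vectors $b'_l$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_{l,l'}\bar\rho_{l'l}\langle a'_{l'},b'_l\rangle\langle a''_l,b''_{l'}\rangle\Big|\le\sqrt{\beta^2+3\eta}\ \|b'\|_F\|b''\|_F. \tag{C.4}$$

*Conclusion.* Write $B'_v=\tilde B'_v+A'_vZ_v$ with $A_v'^T\tilde B'_v=0$, and put $\tilde B''_v=B''_v+A''_vZ_v^T$. The upper right block of $\Psi$ equals

$$\sum_vz_v\otimes(A'_v\tilde B_v''^T+\tilde B'_vA_v''^T).$$

In its squared norm, the cross terms within one subset $v$ vanish. By (C.3) and (C.4), this squared norm is at least $(\varepsilon/16)\|\tilde B\|_F^2$.

The upper left block of $\Psi$ is

$$\sum_vz_v\otimes\big(A'_v\tilde B_v'^T+\tilde B'_vA_v'^T+2A'_v\operatorname{sym}(Z_v)A_v'^T\big).$$

By (C.3), it follows that $\|\operatorname{sym}Z\|_F\le C(\|\Psi\|_F+\|\tilde B\|_F)\le C\|\Psi\|_F$. Finally,

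$$B_v-A_v\operatorname{skew}Z_v=\tilde B_v+\begin{pmatrix}A'_v\\-A''_v\end{pmatrix}\operatorname{sym}Z_v,$$

and this list has norm at most $C\|\Psi\|_F$. □

## Appendix D. Proof of Theorem 2

Point i) follows from point ii). We prove ii) for families $(D'_u)$ indexed by *all* $u\subseteq[d]$, reading $D_u=0$ for $u\notin\mathcal V$. Appendix F uses this form.

Let $\Pi_u$ be the orthogonal projection on the range of $D_u$, and let $\omega(u)=1+|u|/k$. Steps 1–5 construct symmetric matrices $W_j$, with $\|W_j\|\le C$, such that $W(u)=I+\sum_{j\in u}W_j$ satisfies

$$W(u)\Pi_u=0,\qquad W(u)\succeq\frac ck\,\omega(u)(I-\Pi_u)\qquad\text{for all }u\subseteq[d]. \tag{D.1}$$

*Constants.* We choose a large integer $L\ge20$, depending only on $\varepsilon$, and put $\delta=L^{-1/2}$. In Steps 1–5, the constants $C$ do not depend on $L$. The constant in (3.2) is chosen after $L$. Every union bound below then fails with probability at most $e^{-c'N/k}$, where $c'$ depends only on $\varepsilon$.

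*Normalization.* Transforming the outputs by $\Gamma$ multiplies the constant in (3.3) by at most $\kappa^2$. The proof uses only the ranges of the $D_v$, so the amplitudes play no role.

We may therefore split the outputs into $L$ blocks of sizes $n_i\in\{n,n+1\}$, with $n=\lfloor N/L\rfloor$, and take the entries of $a_l$ in block $i$ to be independent $\mathcal N(0,1/n_i)$ variables. A superscript $i$ on a vector or on $A_v$ denotes its part in block $i$, extended by zeros. Put $\hat A_v=A_v/\sqrt L$. Note that $(L-1)n\ge N/4$.

### Step 1. Scalar functions that single out each subset

Define

$$\theta_v=\frac{k+|v|}{\|y_v\|^2},\qquad\ell_v(u)=\frac{\theta_v}{k}\langle y_v,\mathbf 1_u\rangle.$$

Then $\ell_v(v)=\omega(v)$, and $2\le\theta_v\le5/(2\varepsilon)$ by (C.1). By A4,

$$\theta_vy_{vj}\ge\tfrac32\quad(j\in v),\qquad|\theta_vy_{vj}|\le\tfrac12\quad(j\notin v). \tag{D.2}$$

Consequently,

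$$\omega(u)-\ell_v(u)\ge\frac{|u\triangle v|}{2k}. \tag{D.3}$$

With $h=|u|/k$, we also have

$$|\ell_v(u)|\le C\min(h,\sqrt h),\qquad\sum_{l=1}^r\ell_{v_l}(u)^2\le C\lambda h. \tag{D.4}$$

### Step 2. The main term

Put

$$S_l=\frac1{L-1}\sum_{i\ne i'}a_l^i(a_l^{i'})^T,\qquad V(u)=\sum_{l=1}^r\ell_{v_l}(u)S_l.$$

The diagonal blocks are left out so that Step 4 can use independence.

For a fixed unit vector $x$, the variable $x^TS_lx$ is a centered quadratic form in standard Gaussian variables. Its matrix has Frobenius norm at most $4/N$. For fixed $\alpha\in\mathbb R^r$, (S2) therefore gives

$$\Big|\sum_l\alpha_l\,x^TS_lx\Big|\le\frac CN\big(\|\alpha\|_2\sqrt t+\|\alpha\|_\infty t\big) \tag{D.5}$$

with probability at least $1-2e^{-t}$.

Suppose that $\|\alpha\|_\infty\le\mu$ and $\|\alpha\|_2^2\le\lambda\mu^2$, and put $\alpha_+=\max(0,\max_l\alpha_l)$. We claim that, with probability at least $1-e^{-c'N}$,

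$$\sum_l\alpha_lS_l\preceq(\alpha_++C\delta\mu)I. \tag{D.6}$$

The terms with $|\alpha_l|\le\delta\mu$ have a sum of norm at most $C\delta\mu$, by (S3) and (D.5) with $t=3N$. There are at most $\lambda/\delta^2$ other terms. By (S1), their loadings form in each block a matrix of norm at most $1+\delta$. Since $(L-1)S_l=a_la_l^T-\sum_ia_l^i(a_l^i)^T$, their sum is at most

$$\frac{(1+\delta)^2}{L-1}(L\alpha_++\mu)\,I.$$

This proves (D.6).

We apply (D.6) to $\pm(\ell_{v_l}(u))_l$ for all $u$ with $|u|\le Lk$, taking $\mu=C\sqrt h$. There are at most $(d+1)^{Lk}$ such subsets. For each $v\in\mathcal V$, we also apply it to $(\ell_{v_l}(v)\mathbb 1_{v_l\ne v})_l$. In particular,

$$\|V(u)\|\le C\min(h,\sqrt h)+C\delta\sqrt h\qquad(h\le L). \tag{D.7}$$

Next, let $H^i$ be the $r\times r$ matrix with blocks $H^i_{wv}=(A_w^i)^TA_v^i-\mathbb 1_{w=v}I$. By (D.4) and Lemma 1, the matrix with blocks $\ell_w(v)\ell_{w'}(v)H^i_{ww'}$ has norm at most $\delta^4$, for all $i$ and $v$. Using this bound, its block column $w'=v$, and $\ell_v(v)\ge1$, we get

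$$\Big\|\sum_w\ell_w(v)^2A_w^i(A_w^i)^T\Big\|\le C,\qquad\Big\|\sum_w\ell_w(v)^2H^i_{vw}H^i_{wv}\Big\|\le\delta^8,\qquad\|H^i_{vv}\|\le\delta^4. \tag{D.8}$$

We also need the estimate

$$\big\|\hat A_v^TV(\{j\})\hat A_v-\ell_v(\{j\})I\big\|\le C\delta/k\qquad(v\in\mathcal V,\ j\in[d]). \tag{D.9}$$

The terms with $v_l=v$ contribute $\ell_v(\{j\})$ times the average of $(I+H^i_{vv})(I+H^{i'}_{vv})$ over $i\ne i'$, which (D.8) controls. For the other terms, condition on $A_v$. Apply (D.5) with $t=\delta^2N/k$ to the vectors $\hat A_v\xi$, where $\xi$ runs over a net in $\mathbb R^{r_v}$. Here $\|\alpha\|_2\le C\sqrt{\lambda/k}$ and $\|\alpha\|_\infty\le C/k$, so the bound is $C\delta/k$. There are at most $rd\,9^{r_{\max}}$ events, which (3.2) allows.

### Step 3. An exact correction

We seek $R$ such that $R(v)A_v=E_v$, where $E_v=V(v)A_v-\omega(v)A_v$. Expanding gives

$$E_v=\sum_{i\ne i'}E_v^{ii'},\qquad E_v^{ii'}=\frac1{L-1}\sum_w\ell_w(v)A_w^iH^{i'}_{wv}.$$

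The obstruction to applying Lemma 2 in block $i$ is

$$K_v^{ii'}:=\operatorname{skew}\big((A_v^i)^TE_v^{ii'}\big)=\frac1{L-1}\operatorname{skew}\sum_w\ell_w(v)H^i_{vw}H^{i'}_{wv}. \tag{D.10}$$

The second expression uses the symmetry of $H^{i'}_{vv}$. It shows that $K_v^{i'i}=-K_v^{ii'}$.

For each unordered pair $\{i,i'\}$, choose a third block $i''$. Put $\tilde A_v^i=A_v^i\big((A_v^i)^TA_v^i\big)^{-1}$, and define

$$F_v^i=\sum_{i'\ne i}\big(E_v^{ii'}-\tilde A_v^iK_v^{ii'}\big),\qquad G_v^{ii'}=\big(\tilde A_v^i-\tilde A_v^{i''}\big)K_v^{ii'}.$$

Then $A_v^TF_v^i$ is symmetric and $A_v^TG_v^{ii'}=0$. The parts of $G^{ii'}$ and $G^{i'i}$ in block $i''$ cancel, so

$$E=\sum_iF^i+\sum_{i\ne i'}G^{ii'}.$$

Apply Lemma 2 in block $i$ to $F^i$, and call the solution $R^i$. Apply it in the union of the blocks $i$ and $i''$ to $G^{ii'}$, and call the solution $R^{ii'}$. Let $R$ be the sum of all these solutions, and put

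$$W(u)=\omega(u)I-V(u)+R(u).$$

This has the form $I+\sum_{j\in u}W_j$, and $W(v)A_v=0$ for all $v\in\mathcal V$.

### Step 4. The correction is small

Fix $u$, and put $h=|u|/k$. Condition on block $i$ of all the loadings, on the event that (C.2) and (D.8) hold in that block. Let $x$ be a vector whose part $x^i$ is then fixed.

The solution $R^i$ is a fixed linear function, of norm at most $C/\sqrt k$, of $\sum_{i'\ne i}E^{ii'}$. Hence there is a fixed list $Z$, with $\|Z\|_F\le C\sqrt h\,\|x^i\|^2$, such that

$$x^TR^i(u)x=\sum_v\Big\langle Z_v,\sum_{i'\ne i}E_v^{ii'}\Big\rangle=\frac1{L-1}\sum_{i'\ne i}\langle Q,H^{i'}\rangle,\qquad Q_{wv}=\ell_w(v)(A_w^i)^TZ_v.$$

By (D.8), $\|Q\|_F\le C\|Z\|_F$. The right-hand side is a centered quadratic form in the Gaussian variables of the *other* blocks. Its matrix has Frobenius norm at most $2\|Q\|_F/\sqrt N$ and spectral norm at most $4\|Q\|_F/N$. For $t\le N$, (S2) gives

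$$|x^TR^i(u)x|\le C\|x^i\|^2\sqrt{ht/N} \tag{D.11}$$

with conditional probability at least $1-2e^{-t}$.

For $R^{ii'}$, condition in the same way on the blocks $i$ and $i''$, and let $x^i$ and $x^{i''}$ be fixed. By (D.10),

$$x^TR^{ii'}(u)x=\frac{\langle Q,H^{i'}\rangle}{L-1},\qquad Q_{wv}=\ell_w(v)H^i_{wv}Z_v,$$

for a fixed list $Z$ of skew matrices with $\|Z\|_F\le C\sqrt h\,\|x^i+x^{i''}\|^2$. Now (D.8) gives $\|Q\|_F\le\delta^4\|Z\|_F$. With the same probability,

$$|x^TR^{ii'}(u)x|\le C\delta^4\|x^i+x^{i''}\|^2\sqrt{ht/N}. \tag{D.12}$$

The $R^i$ occupy different diagonal blocks, and there are fewer than $L^2=\delta^{-4}$ matrices $R^{ii'}$. Each of these pieces acts on at most $2n+2$ coordinates. Taking $t=20n$, a net for each piece, and a union bound over $u$, we obtain

$$\|R(u)\|\le C\sqrt{hn/N}\le C\delta\sqrt h\qquad(h\le L). \tag{D.13}$$

We may also use $x=\hat A_v\xi$ in (D.11) and (D.12), since $x^i$ then depends only on block $i$. Taking $u=\{j\}$, $t=\delta^2N/k$ and a net of vectors $\xi$ gives

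$$\|\hat A_v^TR_j\hat A_v\|\le C\delta/k\qquad(v\in\mathcal V,\ j\in[d]). \tag{D.14}$$

### Step 5. Positivity

The rest is deterministic. By (D.7) and (D.13), $\|W_j\|\le C$.

*The subsets of $\mathcal V$.* Let $x$ be a unit vector orthogonal to the range of $A_v$. Then $x^TS_lx\le0$ whenever $v_l=v$. By (D.3), (D.6), (D.13) and A4,

$$x^TW(v)x\ge\omega(v)-\max\big(0,\max_{w\ne v}\ell_w(v)\big)-C\delta\ge\varepsilon/2-C\delta\ge\varepsilon/4.$$

Together with $W(v)A_v=0$, this gives (D.1) for $u=v$.

*Subsets near $\mathcal V$.* Suppose that $\tau=|u\triangle v|/k\in(0,\tau_0]$ for some $v\in\mathcal V$, where $\tau_0<\varepsilon$ is a small constant. By (D.8), (D.9) and (D.14), the matrix $\hat A_v^TW_j\hat A_v$ is within $C\delta/k$ of $(1-\theta_vy_{vj})I/k$. Add these matrices over $u\setminus v$, subtract them over $v\setminus u$, and use (D.2). This gives

$$x_1^TW(u)x_1\ge\tfrac\tau4\|x_1\|^2\qquad\text{for }x_1\text{ in the range of }A_v.$$

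By (D.7) and (D.13), $\|W(u)-W(v)\|\le C(\tau+\delta\sqrt\tau)$. Write $x=x_1+x_2$ with $x_1=\Pi_vx$. If $\tau_0$ and $\delta$ are below a constant depending on $\varepsilon$, then

$$x^TW(u)x\ge\tfrac\tau4\|x_1\|^2-2C(\tau+\delta\sqrt\tau)\|x_1\|\|x_2\|+\tfrac\varepsilon8\|x_2\|^2\ge\tfrac\tau8\|x_1\|^2+\tfrac\varepsilon{16}\|x_2\|^2.$$

Since $\tau\ge1/k$ and $\omega(u)\le3$, (D.1) follows. We now fix $\tau_0$.

*Subsets far from $\mathcal V$.* Suppose that $|u\triangle v|>\tau_0k$ for all $v\in\mathcal V$. Then

$$\omega(u)\le2+\frac{|u\triangle v|}k\le\frac{3|u\triangle v|}{\tau_0k}.$$

If $|u|\le Lk$, then (D.3), (D.6) and (D.13) give $W(u)\succeq(\tau_0/6-C\delta)\omega(u)I$.

If $|u|>Lk$, cut $u$ into at most $2|u|/(Lk)$ pieces of size at most $Lk$. On each piece, $\|V\|+\|R\|\le C\sqrt L$. Hence $W(u)\succeq(1-C\delta)\omega(u)I$.

Taking $L$ large enough completes the proof of (D.1).

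### Step 6. Stability

Put $e=\sum_{j=0}^d\|T'_j-T_j\|_1$ and $O_u=(I-\Pi_u)D'_u(I-\Pi_u)\succeq0$. Since $W(u)D_u=0$,

$$\sum_u\langle W(u),D'_u\rangle=\operatorname{Tr}(T'_0-T_0)+\sum_{j=1}^d\langle W_j,T'_j-T_j\rangle\le Ce.$$

By (D.1), it follows that $\sum_u\omega(u)\operatorname{Tr}O_u\le Cke$.

The matrix $D'_u-D_u-O_u$ vanishes for $u\notin\mathcal V$. For $v\in\mathcal V$ it has the form $\operatorname{sym}(B_v\hat A_v^T)$. Apply Lemma 2 in $\mathbb R^N$ to the $\hat A_v$, and choose $B$ orthogonal to $\mathcal K$. We have

$$\Phi(B)=(T'_j-T_j)_{j\in[d]}-\sum_u\mathbf 1_u\otimes O_u.$$

As $\sqrt{|u|}\le\sqrt k\,\omega(u)$, this has Frobenius norm at most $Ck^{3/2}e$. So $\|B\|_F\le Cke$ by (C.2). Finally,

$$\sum_u\|D'_u-D_u\|_1\le\sum_u\operatorname{Tr}O_u+\sum_v\|\hat A_v\|_F\|B_v\|_F\le Ck\sqrt r\,e.\qquad\square$$

## Appendix E. Proof of Theorem 3

By Remark 1, we may take $a_l=g_l$.

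*Point i).* Put $s_v=\min(r_v,N)$. The family $(D_v)_{v\in\mathcal V}$ has a density on the connected analytic manifold of positive semi-definite families of ranks $s_v$. Its dimension is

$$\sum_v\Big(Ns_v-\binom{s_v}2\Big)\ge\frac{N+1}2\sum_vs_v>(d+1)\binom{N+1}2.$$

The map to $(T_0,\dots,T_d)$ is analytic, so its rank is locally constant outside a null set. By the constant rank theorem, the fiber through almost every point has positive dimension.

*Point ii).* Let $|I_j|=\Delta$. Suppose that

$$\sum_{l\in I_j}\alpha_lg_lg_l^T=\sum_{l\notin I_j}\alpha_lg_lg_l^T\ne0,\qquad0\le\alpha_l\le1.$$

Moving each $\alpha_lg_lg_l^T$ from $v_l$ to $v_l\triangle\{j\}$ gives a compatible family. It differs from $(D_u)$, because it charges subsets of size $k\pm1$.

For an identified model, the two convex hulls of the matrices $g_lg_l^T/\|g_l\|^2$ are therefore disjoint. These matrices all have trace $1$, so separation gives a symmetric $Q$ with

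$$g_l^TQg_l>0\quad(l\in I_j),\qquad g_l^TQg_l<0\quad(l\notin I_j). \tag{E.1}$$

Let $S=\Delta^{-1}\sum_{l\in I_j}g_lg_l^T$. By (S1) with $t=\Delta^{1/8}$, with probability tending to $1$,

$$\|S-I\|\le\tfrac12,\qquad\|S-I\|_F^2\le27x+1,\qquad\text{where }x=N^2/\Delta.$$

Under $\mathcal N(0,S)$, the form $\xi^TQ\xi$ has the positive mean $\operatorname{Tr}(QS)$. Gaussian quadratic forms have kurtosis at most $15$, so it is positive with probability at least an absolute constant.

The likelihood ratio of $\mathcal N(0,S)$ to $\mathcal N(0,I)$ has second moment $\det\big(I-(S-I)^2\big)^{-1/2}\le\exp\|S-I\|_F^2$. By the Cauchy–Schwarz inequality, the set $\{\xi:\xi^TQ\xi>0\}$ has standard Gaussian measure at least $p_0=c_1e^{-27x}$.

These sets form a class of VC dimension at most $N^2$. By the $\varepsilon$-net theorem ([19]), any number of independent points exceeding

$$Cp_0^{-1}\big(N^2\log(2/p_0)+t\big),\qquad t\ge1,$$

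meets every member of measure at least $p_0$, with probability at least $1-e^{-t}$.

We have $x\le c^2\log(r/\Delta)$. For $t=\sqrt\Delta$, the displayed number is at most $C\Delta\,xe^{28x}+C\sqrt\Delta\,e^{27x}$. This is less than $r/2$ when $c$ is small and $\Delta$ is large. The vectors $g_l$, $l\notin I_j$, then contradict (E.1) with probability tending to $1$. □

## Appendix F. Proof of Theorem 4

Here the constants depend only on $\gamma$, and all events hold with probability tending to $1$. Put $\Delta=rk/d\ge\log^3d$. By Chernoff's bound, $|I_j|\in[\Delta/2,2\Delta]$ for all $j$.

*Necessity.* Suppose first that $r/d$ is the larger term of (4.1). Each subset is drawn with probability at most $1/\binom d2$. Chernoff's bound and a union bound over the $r$ terms give $r_{\max}\le r/(2d)$. For $N<r/(d+1)$,

$$\sum_v\min(r_v,N)\ge\min(r,2dN)>N(d+1),$$

and Theorem 3 i) applies.

Otherwise $k\ge r/(d\log d)\ge3$. Also $\log(r/|I_1|)\ge\frac\gamma2\log d$ and $\sqrt{\Delta\log d}\le\Delta$, so Theorem 3 ii) applies.

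*Sufficiency.* Let $k_0$ be a large constant. If $k\le k_0$, Theorem 1 applies as soon as $N\ge4k_0r/d$.

Let $k>k_0$. Partition the inputs into

$$b=\max\Big(1,\Big\lfloor\sqrt{kd\log d/r}\Big\rfloor\Big)\le\sqrt d$$

groups of nearly equal sizes. For a group $J$, put $k'=k|J|/d$. If $b=1$, then $k'=k$. If $b\ge2$, then $k'\ge\frac12\log^2d$. In both cases, hypergeometric tail bounds give $|v_l\cap J|\in[k'/2,2k']$ for all $l$ and $J$.

Given such a $v_l$, another subset contains at least $k'/4$ elements of $v_l\cap J$ with probability at most

$$2^{2k'}(k/d)^{k'/4}\le(4d^{-\gamma/4})^{k'}.$$

If $k_0$ is large, this happens for no pair of terms and no group. The subsets $v_l\cap J$ are then distinct. They satisfy A4 with order $\lfloor2k'\rfloor$, with $\varepsilon=1/4$, and with $P$ the projection on the constants of $\mathbb R^J$.

The vectors $y_l=(I-P)\mathbf 1_{v_l\cap J}$ are independent. By exchangeability of their coordinates, $\mathbb E\,y_ly_l^T\preceq(2k/d)I$. We use the matrix Chernoff bound ([20]): if $Y$ is a sum of independent positive semi-definite matrices of size at most $d$ and norm at most $\beta$, then

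$$\mathbb P(\|Y\|\ge t)\le d\,2^{-t/\beta}\qquad\text{for }t\ge6\|\mathbb EY\|.$$

Applied to $y_ly_l^T\mathbb 1_{\|y_l\|^2\le2k'}$, it gives $\Lambda\le C(\Delta+k'\log d)$ in every group. By the choice of $b$,

$$\Lambda/k'+k'\log(rd)\le CN^*.$$

Appendix D thus applies to each group, with failure probability at most $d^{-2}$ when $N/N^*$ is large enough.

Let $(D'_u)$ be compatible. For each $J$, the family $\big(\sum_{u:\,u\cap J=w}D'_u\big)_{w\subseteq J}$ has the sums $T_0$ and $T_j$, $j\in J$. By Appendix D, its member at $w$ equals $a_la_l^T$ if $w=v_l\cap J$, and it vanishes if there is no such $l$.

So, for each $J$, a nonzero $D'_u$ is a multiple of some $a_la_l^T$ with $u\cap J=v_l\cap J$. Almost surely no two loadings are parallel, so $l$ is the same for all groups. Hence $u=v_l$, and then $D'_{v_l}=a_la_l^T$ for every $l$. □

## Appendix G. Proof of Corollary 1

Put $\hat e=\sum_j\|\widehat T_j-T_j^*\|_1$ and $e_0=\sum_j\|T_j^*-T_j\|_1$. The family $(D_u^*)$ is feasible in step iii). The sums of $(\widehat D_u)$ are therefore within $2\hat e+e_0$ of $(T_j)$. Applying (3.3) to both $\widehat D$ and $D^*$ gives

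$$\sum_u\|\widehat D_u-D_u^*\|_1\le2K(\hat e+e_0).$$

Each matrix in step i) is unbiased. It is either a sample covariance or an average of $m$ independent quadratic kernels in differences of outputs. Its mean squared Frobenius error is thus at most $C\mu_4/m$. Since $\|M\|_1\le\sqrt N\|M\|_F$, we get $\mathbb E\hat e\le C'd\sqrt{N\mu_4/m}$. □
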